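# Extremal Fluctuations of the Mutual Information of Separately-Correlated Rician Fading MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate that a fading link gives up to meet an outage target depends on the fluctuations of its mutual information. For the separately-correlated Rician fading MIMO channel, these fluctuations are usually described by a large-system Gaussian approximation whose variance can grow without bound with the SNR. We determine how large they can really be. Let $n$ be the smaller of the two antenna numbers, and let the input be Gaussian with any fixed covariance. We prove that, for every line-of-sight matrix, every pair of correlation matrices and every SNR, the centered mutual information is dominated in the convex order by its infinite-SNR limit for the $n\times n$ iid Rayleigh channel. In particular, the supremum of the variance is exactly $\sum_{k=1}^n\psi'(k)\le\ln n+\pi^2/6$, where $\psi$ is the digamma function. The probability of any given shortfall from the ergodic rate is at most $e$ times that of the extremal channel. The main step is an inequality for random matrices: adding a deterministic matrix to a real or complex iid Gaussian matrix can only decrease the centered log-determinant in the convex order. In the complex case, the decrease is monotone as the deterministic matrix is scaled up.

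## I. Introduction

The mutual information of a multiple-input multiple-output (MIMO) fading channel is a random variable. Its mean is the ergodic rate, and its lower quantiles are the rates supported at a given outage probability [1].

This work concerns the separately-correlated Rician channel
$$
H=\bar H+R^{1/2}H_wT^{1/2},
$$
where $\bar H$ is the line-of-sight (LOS) matrix, $R$ and $T$ are the receive and transmit correlation matrices, and $H_w$ has iid Gaussian entries.

Taricco [2] used the replica method to obtain a Gaussian approximation of the mutual information of this channel, extending the Rayleigh analysis of Moustakas *et al.* [3]. The analysis assumes a fixed SNR, large arrays, and no dominant correlation eigenmodes. The simulations in [2] show that the approximation deteriorates as the SNR increases, as the correlation and the Rice factor decrease, and as the antenna ratio approaches one. The first three trends are attributed there to an increase in the randomness of the channel.

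This suggests a question. *Is there a most random channel, and how much does its mutual information fluctuate?* The variance formula of [2] cannot tell us, since it is unbounded at fixed array size (Section VI).

The existing results related to this question fall into four groups.

*Large-system limits.* Hachem *et al.* proved central limit theorems for the separately-correlated Rayleigh [4] and Rician [5] channels. Zhuang *et al.* [6] recently approximated the mean for Rayleigh channels with general covariance. These results require a fixed SNR and bounded spectral norms.

*Finite-size formulas.* Hochwald *et al.* [7] computed the high-SNR variance of the iid Rayleigh channel. Kang and Alouini [8] gave the exact variance of the uncorrelated Rician channel in terms of special functions. McKay and Collings [9] obtained capacity bounds and a high-SNR variance expression for correlated Rician channels.

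*Concentration inequalities.* Chen *et al.* [10], building on Guionnet and Zeitouni [11], gave nonasymptotic deviation bounds. These rest on a Lipschitz estimate whose variance proxy grows linearly with the SNR. For determinants without the regularizing identity matrix, Costello and Vu [12] obtained deviation bounds polynomial in the dimension. Vogel and Zeitouni [13] gave a deterministic equivalent for noisy perturbations of a fixed matrix. Webb and Wong [14] found precise moment asymptotics for a complex Gaussian matrix shifted by a multiple of the identity.

*Monotonicity in the LOS component.* Hösli *et al.* [15] showed that a stronger LOS matrix improves the uncorrelated channel. The related conjecture of Perlman and Olkin [16], on the stochastic monotonicity of noncentral Wishart eigenvalues, is proved in [17]. These results concern the location of the distribution, and do not control its spread.

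To our knowledge, no sharp bound on the fluctuations holding uniformly in $\bar H$, $R$, $T$ and the SNR has been given. Our contributions are the following.

- For a real or complex iid Gaussian matrix $G$ with no more rows than columns, and any deterministic $A$, the centered variable $\ln\det[(A+G)(A+G)^*]$ is largest in the convex order at $A=0$. In the complex case it is nonincreasing along every ray $tA$ (Theorem III.1).
- The centered mutual information of every separately-correlated Rician channel is dominated in the convex order by the infinite-SNR limit of the square iid Rayleigh channel. A smaller bound holds when the larger array is uncorrelated, with the input covariance included on the transmit side. Both bounds are best possible (Theorem IV.1).
- For complex channels, we deduce the exact supremum of the variance, the exact worst-case error of the Jensen upper bound on the ergodic rate, and outage guarantees that do not depend on the SNR (Corollary IV.2).

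The proof writes the log-determinant as a mixture indexed by a random partition, using formulas of Constantine [18] and James [19]. We grow this partition by a Markov chain of the kind studied by Gorin and Shkolnikov [20], and obtain positive association by the argument of Harris [21]. The use of correlation inequalities for noncentral Wishart laws goes back to [16]. The new observations are that the growth moves large values of the log-determinant more slowly than small ones, and that every finite-SNR channel is an average of shifted Gaussian log-determinants.

### A. Notation and basic results

Matrices are complex, with $\theta=1$, or real, with $\theta=1/2$. The conjugate transpose of $A$ is $A^*$. A *standard Gaussian* matrix has density proportional to $\exp(-\operatorname{Tr}GG^*)$. We write $\psi=\Gamma'/\Gamma$. The symbol $\gamma_x$ denotes a gamma variable with shape $x$ and unit scale, and the gamma variables in any sum are independent. For integrable $X$, we put $X^\circ=X-\mathbb EX$.

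The *convex order* $X\preceq Y$ means that $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. For variables with equal means it suffices to test the functions $(x-c)_+$ [22, Ch. 3]. Hence it also suffices to test $C^1$ convex functions with bounded derivative, and the order is preserved by $L^1$ limits. By Jensen's inequality it is also preserved by averaging. That is, if $U$ and $\Xi$ are independent and $f(U,\Xi)$ is integrable, then
$$
f(U,\xi)^\circ\preceq Y\ \text{ for almost every }\xi
\quad\Longrightarrow\quad
\big(\mathbb E_\Xi f(U,\Xi)\big)^\circ\preceq Y. \tag{1}
$$

The set of partitions $\kappa=(\kappa_1\ge\dots\ge\kappa_k\ge0)$ is denoted by $\mathcal P_k$ and is ordered coordinatewise. We put $|\kappa|=\sum_j\kappa_j$, and $e_j$ is the $j$th unit vector. A law on $\mathcal P_k$ is *associated* if any two bounded nondecreasing functions have nonnegative covariance under it.

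## II. MIMO channel model

The channel has $n_{\mathsf T}$ transmit and $n_{\mathsf R}$ receive antennas, and white Gaussian noise of unit variance. Its matrix is $H=\bar H+R^{1/2}H_wT^{1/2}$, with $H_w$ standard Gaussian, and is known to the receiver. The input is Gaussian with a deterministic covariance $Q$. The mutual information, in nats, is
$$
\mathcal I=\ln\det(I+HQH^*).
$$
For a real channel, $\mathcal I$ is twice the mutual information.

The matrices $R,T,Q$ are arbitrary nonnegative definite matrices, and $\bar H$ is arbitrary. No normalization is imposed, so these matrices also encode the SNR and the Rice factor. As in [2], we set
$$
\widetilde H=\bar HQ^{1/2},\qquad \widetilde T=Q^{1/2}TQ^{1/2}.
$$

For $1\le m\le N$, our reference variable and its variance are
$$
\Lambda_{m,N}=\sum_{k=N-m+1}^{N}\big[\ln\gamma_{\theta k}-\psi(\theta k)\big],
\qquad
V_{m,N}=\sum_{k=N-m+1}^N\psi'(\theta k). \tag{2}
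$$
Classically, $\Lambda_{m,N}$ has the law of $(\ln\det GG^*)^\circ$ for a standard Gaussian $m\times N$ matrix $G$.

## III. Fluctuations of the noncentral log-determinant

Let $A$ be a deterministic $m\times N$ matrix with $m\le N$, and let $G$ be standard Gaussian of the same size. Define
$$
L_A=\ln\det[(A+G)(A+G)^*].
$$
The law of $L_A$ depends only on the eigenvalues $y_1\ge\dots\ge y_m\ge0$ of $AA^*$.

### A. Gamma mixture representation

Let $C_\kappa$ be the zonal polynomials, whose properties are collected in Appendix A. For $\kappa\in\mathcal P_m$, put
$$
\pi_y(\kappa)=e^{-\sum_i y_i}\frac{C_\kappa(y)}{|\kappa|!},\qquad
x_j=\kappa_j+\theta(N-j+1),\qquad
S_\kappa=\sum_{j=1}^m\ln\gamma_{x_j}. \tag{3}
$$
Then $\pi_y$ is a probability law, under which $|\kappa|$ is Poisson with mean $\sum_i y_i$. Note that $x_1>\dots>x_m\ge\theta$.

**Lemma III.1.** *If $\kappa$ is drawn from $\pi_y$, then $S_\kappa$ has the law of $L_A$.*

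*Proof.* Integrate $(\det W)^s$, for imaginary $s$, against the density (13) of Appendix A, using (14). Termwise integration is allowed because all terms are nonnegative at $s=0$. The result is
$$
\mathbb Ee^{sL_A}=\sum_\kappa\pi_y(\kappa)\prod_{j=1}^m\frac{\Gamma(x_j+s)}{\Gamma(x_j)},
$$
which is the characteristic function of the mixture. ∎

### B. Growth of the partition

Fix $k\le m$. Consider the continuous-time Markov chain on $\mathcal P_k$ that jumps from $\kappa$ to $\kappa+e_j$ at rate
$$
r_j(\kappa)=\prod_{i\le k,\ i\ne j}\Big(1+\frac{\theta}{x_j-x_i}\Big),\qquad 1\le j\le k. \tag{4}
$$
Since $|x_j-x_i|\ge\theta$, every factor is nonnegative. The rate vanishes exactly when $\kappa+e_j$ is not a partition. Let $P_t$ be the transition semigroup.

**Lemma III.2.** *The total jump rate is $k$. For $y\in\mathbb R_+^k$ and $t\ge0$, we have $\pi_yP_t=\pi_{y+t(1,\dots,1)}$. Moreover, $P_t$ maps associated laws to associated laws.*

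*Proof.* See Appendix B. ∎

Put $y_{m+1}=0$. Starting from the zero vector, we reach $y$ in $m$ stages. In stage $k$, the first $k$ coordinates increase together by the amount $y_k-y_{k+1}$, and the others stay at zero. During that stage the law (3) is supported on $\mathcal P_k$ and evolves under (4). The initial law is a point mass. Therefore
$$
\pi_y\ \text{is associated for every } y. \tag{5}
$$

### C. Contraction of the mixture

The next lemma turns association into a comparison of fluctuations.

**Lemma III.3.** *Let $\kappa(t)$ be a Markov chain on $\mathcal P_k$, $k\le m$, with jumps $\kappa\to\kappa+e_j$ at bounded rates $q_j(\kappa)$, and with $\mathbb E|\kappa(0)|<\infty$. Assume that the law of $\kappa(t)$ is associated for every $t$, and that*
$$
h(\kappa)=\sum_{j\le k}\frac{q_j(\kappa)}{x_j}
$$
*is nonincreasing. Then $S_{\kappa(t)}^\circ\preceq S_{\kappa(s)}^\circ$ whenever $0\le s\le t$. The centering is with respect to both the partition and the gamma variables.*

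*Proof.* Let $\varphi$ be $C^1$ and convex, with bounded derivative. Integrating the derivative of $u^xe^{-u}\varphi(\ln u)$ over $(0,\infty)$ gives
$$
\mathbb E\varphi(\ln\gamma_{x+1})-\mathbb E\varphi(\ln\gamma_x)=\frac1x\,\mathbb E\varphi'(\ln\gamma_x).
$$
For a fixed partition $\kappa$, put
$$
f(\kappa,c)=\mathbb E\varphi(S_\kappa-c),\qquad g(\kappa,c)=\mathbb E\varphi'(S_\kappa-c).
$$
Conditioning on all gamma variables except the $j$th, we obtain
$$
f(\kappa+e_j,c)-f(\kappa,c)=g(\kappa,c)/x_j .
$$
Thus $f$ has bounded increments, and the generator maps it to the bounded function $hg$. Dynkin's formula yields
$$
\partial_t\,\mathbb Ef(\kappa(t),c)=\mathbb E[h(\kappa(t))\,g(\kappa(t),c)],
\qquad
\partial_c\,\mathbb Ef(\kappa(t),c)=-\mathbb Eg(\kappa(t),c).
$$
Both derivatives are continuous. Taking $\varphi(x)=x$ shows that $\mu(t)=\mathbb ES_{\kappa(t)}$ satisfies $\mu'(t)=\mathbb Eh(\kappa(t))$. By the chain rule,
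$$
\frac{d}{dt}\,\mathbb E\varphi\big(S_{\kappa(t)}-\mu(t)\big)
=\operatorname{Cov}\big[h(\kappa(t)),\,g(\kappa(t),\mu(t))\big]. \tag{6}
$$
The function $g(\cdot,c)$ is nondecreasing, because $\varphi'$ is nondecreasing and $\gamma_x$ increases stochastically with $x$. Since $h$ is nonincreasing, association makes (6) nonpositive. ∎

**Theorem III.1.** *Let $A$ be any $m\times N$ matrix, with $m\le N$.*

*(a) In the real and complex cases, $L_A^\circ\preceq\Lambda_{m,N}$.*

*(b) In the complex case, $L_{tA}^\circ\preceq L_{sA}^\circ$ whenever $0\le s\le t$.*

*Proof.* For the rates (4), we have the partial fraction expansion
$$
\prod_{j\le k}\Big(1-\frac{\theta}{z+x_j}\Big)=1-\theta\sum_{j\le k}\frac{r_j(\kappa)}{z+x_j}.
$$
Indeed, both sides have the same simple poles, the same residues and the same limit at infinity. At $z=0$ it gives
$$
h(\kappa)=\sum_{j\le k}\frac{r_j(\kappa)}{x_j}
=\frac1\theta\Big[1-\prod_{j\le k}\Big(1-\frac\theta{x_j}\Big)\Big]. \tag{7}
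$$
Each factor $1-\theta/x_j$ is nonnegative and increasing in $\kappa_j$, so $h$ is nonincreasing. By (5), Lemma III.3 applies in each of the $m$ stages leading from $0$ to $y$. Lemma III.1 and transitivity give $L_A^\circ\preceq L_0^\circ$, which is (a).

Part (b) uses a different chain and is proved in Appendix C. ∎

## IV. Extremality of the iid Rayleigh channel

We now return to finite SNR and arbitrary correlation.

**Theorem IV.1.** *Consider the real or complex channel of Section II.*

*(a) Let $n=\min\{\operatorname{rank}R,\operatorname{rank}\widetilde T\}\ge1$. Then*
$$
\mathcal I-\mathbb E\mathcal I\ \preceq\ \Lambda_{n,n}. \tag{8}
$$

*(b) If $\widetilde T$ is a positive multiple of an orthogonal projection of rank $N\ge n_{\mathsf R}$, then $\mathcal I^\circ\preceq\Lambda_{n_{\mathsf R},N}$, whatever $\bar H$ and $R$ are. Symmetrically, if $R$ is a positive multiple of an orthogonal projection of rank $N\ge n_{\mathsf T}$, then $\mathcal I^\circ\preceq\Lambda_{n_{\mathsf T},N}$.*

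*(c) Both bounds are best possible. If $\bar H=0$, $Q=\rho I$, and $R,T$ are orthogonal projections of ranks $m\le N$, then, as $\rho\to\infty$, $\mathcal I^\circ$ converges in every $L^p$, $p<\infty$, to a variable with the law of $\Lambda_{m,N}$.*

*Proof.* See Appendix D. ∎

**Remark IV.1.** The variable $\Lambda_{n+1,n+1}$ is obtained from $\Lambda_{n,n}$ by adding an independent centered variable. Hence (8) also holds with $n=\min\{n_{\mathsf T},n_{\mathsf R}\}$. Dominant eigenmodes are allowed. They can destroy the Gaussian limit considered in [2], but they cannot increase the fluctuations beyond (8).

For $0<\epsilon<1$, let $\mathcal I_\epsilon=\sup\{r:\mathbb P(\mathcal I<r)\le\epsilon\}$ be the outage mutual information.

**Corollary IV.2.** *Let the channel be complex. Let $(m,N)$ be a pair for which Theorem IV.1 gives $\mathcal I^\circ\preceq\Lambda_{m,N}$, and put $a=N-m+1$.*

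*1) The variance satisfies $\operatorname{Var}\mathcal I<V_{m,N}$, where*
$$
V_{n,n}\le\ln n+\frac{\pi^2}6,\qquad V_{m,N}\le\ln\frac N{N-m}\quad(m<N).
$$

*2) For every real $\nu<a$,*
$$
\ln\mathbb Ee^{-\nu\mathcal I}+\nu\,\mathbb E\mathcal I\le\sum_{k=a}^N\Big[\ln\frac{\Gamma(k-\nu)}{\Gamma(k)}+\nu\psi(k)\Big]. \tag{9}
$$
*In particular,*
$$
0\le\ln\mathbb E\det(I+HQH^*)-\mathbb E\mathcal I\le\delta_{m,N}:=\sum_{k=a}^N[\ln k-\psi(k)]\le\tfrac12V_{m,N}. \tag{10}
$$

*3) For every real $t$,*
$$
\mathbb P(\mathcal I^\circ\le t)\le e\,\mathbb P(\Lambda_{m,N}\le t),\qquad
\mathbb P(\mathcal I^\circ\ge t)\le e\,\mathbb P(\Lambda_{m,N}\ge t).
$$

*4) For $0<\epsilon<1$,*
$$
\mathcal I_\epsilon\ge\mathbb E\mathcal I-\sqrt{2V_{m,N}\ln(1/\epsilon)}-a^{-1}\ln(1/\epsilon). \tag{11}
$$

*The constants $V_{m,N}$ in 1) and $\delta_{m,N}$ in (10) cannot be lowered.*

*Proof.* See Appendix E. ∎

**Remark IV.2.** Apply (11) to an input covariance that achieves the ergodic capacity, with $m=N=n=\min\{n_{\mathsf T},n_{\mathsf R}\}$. The $\epsilon$-outage capacity can then fall below the ergodic capacity by at most
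$$
\sqrt{2(\ln n+\pi^2/6)\ln(1/\epsilon)}+\ln(1/\epsilon)
$$
nats, at any SNR.

The result extends to sums of separately-correlated terms. Such sums include the stacked channel matrix of a multiple-access system.

**Corollary IV.3.** *Let $H=\bar H+\sum_{\ell=1}^LR_\ell^{1/2}G_\ell T_\ell^{1/2}$, with independent standard Gaussian $G_\ell$. Put $n_\ell=\min\{\operatorname{rank}R_\ell,\operatorname{rank}(Q^{1/2}T_\ell Q^{1/2})\}$. Then $\mathcal I^\circ$ is dominated in the convex order by a sum of independent variables with the laws of $\Lambda_{n_\ell,n_\ell}$, where $\Lambda_{0,0}=0$.*

*Proof.* Write $\mathcal I^\circ=\sum_\ell D_\ell$, where
$$
D_\ell=\mathbb E[\mathcal I\mid G_1,\dots,G_\ell]-\mathbb E[\mathcal I\mid G_1,\dots,G_{\ell-1}].
$$
When all matrices except $G_\ell$ are fixed, the channel has the form of Section II. By (8) and (1), the conditional law of $D_\ell$ given $G_1,\dots,G_{\ell-1}$ is dominated by $\Lambda_{n_\ell,n_\ell}$. Now replace $D_L,D_{L-1},\dots,D_1$ in turn by independent copies of these variables. No replacement decreases the expectation of a convex function of the sum. ∎

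**Remark IV.3.** Block-diagonal iid Rayleigh channels attain this bound as the SNR tends to infinity. For example, $n$ parallel scalar complex Rayleigh channels have limiting variance $n\pi^2/6$. Thus the logarithmic bound in Corollary IV.2 does not extend to general correlation structures.

## V. Analytic example: Impact of the Rice factor at high SNR

Consider the complex channel with Rice factor $K$,
$$
H=\sqrt{\frac K{K+1}}\,\bar H+\sqrt{\frac1{K+1}}\,R^{1/2}H_wT^{1/2},\qquad Q=\rho I,
$$
where $\|\bar H\|_F^2=\operatorname{Tr}R\operatorname{Tr}T$. Assume that $R$ is nonsingular. Assume also that either $n_{\mathsf R}=n_{\mathsf T}$ and $T$ is nonsingular, or $n_{\mathsf R}\le n_{\mathsf T}$ and $T=I$.

Put $A=R^{-1/2}\bar HT^{-1/2}$. Then $\ln\det HH^*$ differs from $L_{\sqrt KA}$ by a constant. As $\rho\to\infty$, dominated convergence gives $\mathcal I^\circ\to L_{\sqrt KA}^\circ$ in every $L^p$, $p<\infty$. By Theorem III.1(b), **the high-SNR fluctuations are nonincreasing in the Rice factor, in the convex order, for every LOS matrix.** In particular, the limiting variance is nonincreasing in $K$.

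The restriction to high SNR cannot be dropped. As $\rho\to0$,
$$
\rho^{-2}\operatorname{Var}\mathcal I\to\operatorname{Var}\|H\|_F^2
=\frac{\operatorname{Tr}R^2\operatorname{Tr}T^2+2K\operatorname{Tr}(R\bar HT\bar H^*)}{(K+1)^2}.
$$
Suppose that $\bar H$ has rank one and is aligned with top eigenvectors of $R$ and $T$, and that $R$ is not a multiple of the identity. Then $\operatorname{Tr}(R\bar HT\bar H^*)>\operatorname{Tr}R^2\operatorname{Tr}T^2$, so this limit is increasing at $K=0$.

## VI. Numerical examples

For the complex $n\times n$ iid Rayleigh channel with $Q=(\rho/n)I$, the variance formula of [2] reduces to
$$
\sigma_I^2=\ln\frac{(1+w)^2}{1+2w},\qquad w(1+w)=\rho,\quad w>0. \tag{12}
$$
It grows like $\frac12\ln\rho$, whereas the true variance stays below $V_{n,n}$. This does not contradict the asymptotic theory, in which $\rho$ is fixed as $n\to\infty$.

The table lists the constants of Corollary IV.2, together with the SNR above which (12) exceeds the variance of *every* $n\times n$ channel in the model. All entries are evaluations of (2), (10) and (12).

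| $n$ | $V_{n,n}$ (nat²) | $\sqrt{V_{n,n}}$ (nat) | $\delta_{n,n}$ (nat) | SNR at which $\sigma_I^2=V_{n,n}$ |
|---|---|---|---|---|
| 1 | 1.645 | 1.28 | 0.58 | 19.4 dB |
| 2 | 2.290 | 1.51 | 0.85 | 25.4 dB |
| 4 | 2.969 | 1.72 | 1.15 | 31.6 dB |
| 8 | 3.658 | 1.91 | 1.48 | 37.7 dB |
| 64 | 5.736 | 2.40 | 2.50 | 55.8 dB |
| 1024 | 8.509 | 2.92 | 3.88 | 79.9 dB |

Thus, with at most 1024 antennas on the smaller side, the standard deviation of the mutual information is always below three nats. For every channel in the model, replacing the approximation $\sigma_I^2$ by $\min\{\sigma_I^2,V_{n,n}\}$ never increases its error.

## VII. Conclusions

The separately-correlated Rician model has a most random member in the convex order: the square iid Rayleigh channel in the limit of infinite SNR. This gives the exact suprema of the variance and of the Jensen gap, as well as outage guarantees that depend only on the array size and the outage target.

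We do not know whether the factor $e$ in Corollary IV.2 can be reduced. We also leave open whether the projection hypothesis in Theorem IV.1(b) can be weakened to the effective-rank condition $\operatorname{Tr}\widetilde T/\lambda_{\max}(\widetilde T)\ge N$.

## Appendix

### A. Properties of zonal polynomials

We use the following classical facts. For Properties A.1–A.3, see [18], [19] and [23, Chs. 7 and 10]. A polynomial evaluated at a matrix is evaluated at its eigenvalues.

**Property A.1.** The polynomials $C_\kappa$, $\kappa\in\mathcal P_k$, are linearly independent symmetric polynomials in $k$ variables. Each is homogeneous of degree $|\kappa|$ and has nonnegative coefficients, and
$$
\sum_{|\kappa|=d}C_\kappa(Y)=(\operatorname{Tr}Y)^d.
$$
They are unchanged by appending zero variables, and $C_\kappa$ vanishes when $\kappa$ has more nonzero parts than there are nonzero variables. In the complex case, $C_\kappa=f^\kappa s_\kappa$, where $s_\kappa$ is the Schur polynomial and $f^\kappa$ is the number of standard tableaux of shape $\kappa$.

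**Property A.2.** Define
$$
\Gamma_m(b,\kappa)=\pi^{\theta m(m-1)/2}\prod_{j=1}^m\Gamma\big(b+\kappa_j-\theta(j-1)\big).
$$
With $Y=AA^*$, the matrix $W=(A+G)(A+G)^*$ has density
$$
e^{-\operatorname{Tr}Y-\operatorname{Tr}W}(\det W)^{\theta(N-m+1)-1}
\sum_{\kappa\in\mathcal P_m}\frac{C_\kappa(YW)}{|\kappa|!\,\Gamma_m(\theta N,\kappa)} \tag{13}
$$
on the positive definite cone. For $\operatorname{Re}b>\theta(m-1)$,
$$
\int_{W>0} e^{-\operatorname{Tr}W}(\det W)^{b-\theta(m-1)-1}C_\kappa(YW)\,dW=\Gamma_m(b,\kappa)\,C_\kappa(Y). \tag{14}
$$

**Property A.3.** Put $\Phi_\kappa(Z)=C_\kappa(Z)/C_\kappa(I_k)$. For Hermitian $k\times k$ matrices $Y,Z$, and Haar measure on the orthogonal or unitary group,
$$
\int C_\kappa(YUZU^*)\,dU=C_\kappa(Y)\,\Phi_\kappa(Z).
$$

**Property A.4** (Pieri rule [24, Secs. VI.6 and VI.10]). With $r_j$ as in (4),
$$
(\operatorname{Tr}Z)\,\Phi_\kappa(Z)=\sum_{j\le k}r_j(\kappa)\,\Phi_{\kappa+e_j}(Z).
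$$
In the complex case, this is the rule $(\operatorname{Tr}Z)s_\kappa=\sum_js_{\kappa+e_j}$ combined with Weyl's dimension formula.

### B. Proof of Lemma III.2

Setting $Z=I_k$ in Property A.4 gives $\sum_jr_j=k$. Let $J$ be the Markov kernel with $J(\kappa,\kappa+e_j)=r_j(\kappa)/k$. Then $P_t=e^{-kt}e^{ktJ}$.

*Evolution of the law.* Put $Y=\operatorname{diag}(y)$. By Properties A.1 and A.3,
$$
\sum_\kappa\pi_y(\kappa)\Phi_\kappa(Z)=e^{-\operatorname{Tr}Y}\int e^{\operatorname{Tr}(YUZU^*)}dU .
$$
Replacing $Y$ by $Y+tI$ multiplies the right side by $e^{t(\operatorname{Tr}Z-k)}$. By Property A.4,
$$
e^{t(\operatorname{Tr}Z-k)}\Phi_\kappa(Z)=\sum_\lambda P_t(\kappa,\lambda)\Phi_\lambda(Z).
$$
Comparing homogeneous components in $Z$, and using linear independence, gives $\pi_{y+t(1,\dots,1)}=\pi_yP_t$.

*Monotonicity.* Let $f$ be bounded and nondecreasing. Write $\nabla_jf(\kappa)=f(\kappa+e_j)-f(\kappa)$, and omit all terms with zero rate. Let $\kappa$ and $\kappa'=\kappa+e_i$ be partitions, and put $d=f(\kappa')-f(\kappa)\ge0$. We claim that, for every $j$,
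$$
r_j(\kappa')\nabla_jf(\kappa')-r_j(\kappa)\nabla_jf(\kappa)\ge-r_j(\kappa)\,d. \tag{15}
$$
This is immediate if $j=i$ or $r_j(\kappa)=0$.

In the remaining case, passing from $\kappa$ to $\kappa'$ changes only one factor of (4), namely $1+\theta/(x_j-x_i)$. This factor increases, since $x_i$ increases and $x_j-x_i$ keeps its sign. Hence $r_j(\kappa')\ge r_j(\kappa)>0$. The left side of (15) is therefore at least
$$
r_j(\kappa)\big[f(\kappa'+e_j)-f(\kappa+e_j)-d\big]\ge-r_j(\kappa)\,d .
$$

Summing (15) over $j$ gives $Jf(\kappa')\ge Jf(\kappa)$. Any two comparable partitions are joined by single-box additions. Thus $J$, and hence $P_t$, preserves nondecreasing functions.

*Association.* This step is the argument of Harris [21]. Let $f,g$ be bounded and nondecreasing. Differentiating $P_s(P_{t-s}f\cdot P_{t-s}g)$ in $s$ gives
$$
P_t(fg)-P_tf\cdot P_tg=\int_0^tP_s\Big[\sum_jr_j\,\nabla_j(P_{t-s}f)\,\nabla_j(P_{t-s}g)\Big]ds\ge0 .
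$$
If $\pi$ is associated, it follows that
$$
\pi P_t(fg)\ge\pi(P_tf\cdot P_tg)\ge\pi(P_tf)\,\pi(P_tg).
$$
Hence $\pi P_t$ is associated. ∎

### C. Proof of Theorem III.1(b)

Here $\theta=1$. The weights $\pi_y(\kappa)$ are continuous in $y$, and $|\kappa|$ is Poisson. Therefore $\mathbb E\varphi(L_A^\circ)$ is continuous in $y$ for every Lipschitz $\varphi$. We may thus assume $y_1>\dots>y_m>y_{m+1}=0$.

Start a chain on $\mathcal P_m$ at the empty partition, with rates
$$
q_j(\kappa)=s_{\kappa+e_j}(y)/s_\kappa(y).
$$
The rate is zero when $\kappa+e_j$ is not a partition. By the Pieri rule, the total rate is $\tau=\sum_iy_i$. The product of the rates along a path telescopes, so after $d=|\kappa|$ jumps the chain is at $\kappa$ with probability $f^\kappa s_\kappa(y)/\tau^d$. Its law at time $t$ is therefore $\pi_{ty}$, which corresponds to the matrix $\sqrt tA$ and is associated by (5). By Lemma III.3, it remains to show that $h=\sum_jq_j/x_j$ is nonincreasing.

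*An interpolation formula.* Put $a_j=x_j-1$ and $M=[y_i^{a_j}]_{i,j=1}^m$. The bialternant formula for Schur polynomials and Cramer's rule give
$$
q_j=\sum_i(M^{-1})_{ji}\,y_i^{a_j+1}.
$$
The functions $\ell_i(z)=\sum_j(M^{-1})_{ji}z^{a_j}$ satisfy $\ell_i(y_k)=\delta_{ik}$. Hence
$$
h=\sum_{i=1}^m\int_0^{y_i}\ell_i(z)\,dz=\sum_{k=1}^m\int_{y_{k+1}}^{y_k}p_k(z)\,dz,
\qquad p_k=\ell_1+\dots+\ell_k. \tag{16}
$$
Here $p_k$ is the unique combination of $z^{a_1},\dots,z^{a_m}$ that equals $1$ at $y_1,\dots,y_k$ and $0$ at $y_{k+1},\dots,y_m$.

Formula (16) defines a continuous function of real exponents $a_1>\dots>a_m\ge0$. By continuity, we may assume $a_m>0$. Suppose that $a_j$ is replaced by $a_j+1$, where $j=1$ or $a_j+1<a_{j-1}$, and let $\tilde p_k$ be the new interpolant. It suffices to prove that $p_k\ge\tilde p_k$ on $(y_{k+1},y_k)$.

We use Descartes' rule for real exponents [25, Part V]. The number of positive zeros of a nonzero combination of powers, counted with multiplicity, is at most the number of sign changes in its coefficients, listed by exponent.

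*Signs of the coefficients of $p_k$.* Write $p_k=\sum_ic_iz^{a_i}$. Since $a_m>0$, we have $p_k(0)=0$. By Rolle's theorem, $p_k'$ has a zero in each of the $m-1$ intervals $(y_{i+1},y_i)$ with $i\ne k$. By Descartes' rule, these zeros are simple, there are no other positive zeros, and the $c_i$ are nonzero and alternate in sign.

The function $p_k$ rises from $0$ to $1$ on $(y_{k+1},y_k)$, so $p_k'$ is positive there. It changes sign $k-1$ times to the right of that interval. Thus $c_1$ has sign $(-1)^{k-1}$, and $c_j$ has sign $(-1)^{k+j}$.

*Sign of the difference.* The function $p_k-\tilde p_k$ is a combination of $m+1$ powers. Its $(j+1)$th largest exponent is $a_j$, with coefficient $c_j\ne0$. It vanishes at $y_1,\dots,y_m$. By Descartes' rule, these zeros are simple, there are no other positive zeros, and the coefficients alternate.

Its leading coefficient therefore has sign $(-1)^{k+j}(-1)^j=(-1)^k$. Moving left from infinity across the $k$ zeros $y_1,\dots,y_k$, we find that $p_k-\tilde p_k>0$ on $(y_{k+1},y_k)$. ∎

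### D. Proof of Theorem IV.1

*Part (a).* Let $p=\operatorname{rank}R$ and $q=\operatorname{rank}\widetilde T$. Factor $R=B_{\mathsf R}B_{\mathsf R}^*$ and $\widetilde T=B_{\mathsf T}^*B_{\mathsf T}$, where $B_{\mathsf R}$ has $p$ columns and $B_{\mathsf T}$ has $q$ rows. Then $HQ^{1/2}$ has the law of
$$
X=\widetilde H+B_{\mathsf R}GB_{\mathsf T},
$$
with $G$ a standard Gaussian $p\times q$ matrix. Since $\det(I+XX^*)=\det(I+X^*X)$, we may assume $n=p\le q$.

Let $\Xi_1$ and $\Xi_2$ be independent standard Gaussian matrices of sizes $n_{\mathsf R}\times n_{\mathsf R}$ and $n_{\mathsf T}\times n_{\mathsf R}$, independent of $G$. For fixed $X$, the matrix $\Xi_1+X\Xi_2$ has the law of $(I+XX^*)^{1/2}\Xi_1$. Hence
$$
\ln\det(I+XX^*)=\mathbb E_\Xi\ln|\det(\Xi_1+X\Xi_2)|^2-\mathbb E\ln|\det\Xi_1|^2. \tag{17}
$$
The same identity in law shows that the integrand is jointly integrable in $(G,\Xi_1,\Xi_2)$.

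Put $D=\Xi_1+\widetilde H\Xi_2$. The pair $(D,\Xi_2)$ has a joint density. Thus $D$ is almost surely invertible, and $\Xi_2D^{-1}$ has a density. The map $Z\mapsto B_{\mathsf T}ZB_{\mathsf R}$ is onto the $q\times p$ matrices. Therefore
$$
F=B_{\mathsf T}\Xi_2D^{-1}B_{\mathsf R}
$$
has rank $p$ almost surely. Write $F=U\Sigma$, with $U^*U=I_p$ and $\Sigma$ invertible. Sylvester's identity gives
$$
\det(\Xi_1+X\Xi_2)=\det D\,\det(I_p+GF)=\det D\,\det\Sigma\,\det(\Sigma^{-1}+GU).
$$
For fixed $\Xi_1,\Xi_2$, the matrix $GU$ is a standard Gaussian $p\times p$ matrix. The integrand in (17) is then a constant plus a copy of $L_{\Sigma^{-1}}$, with $m=N=p$. Theorem III.1(a) and (1) prove (8).

*Part (b).* Let $m=n_{\mathsf R}\le N$. We first prove a second averaging identity. Let $S$ be an $m\times m$ positive definite matrix, and let $Z,Z'$ be independent standard Gaussian $m\times N$ matrices. Put
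$$
\Delta=S^{1/2}(ZZ^*)^{-1/2}Z'.
$$
We claim that, for every $m\times N$ matrix $X$,
$$
\ln\det(S+XX^*)=\mathbb E_\Delta\ln\det[(X+\Delta)(X+\Delta)^*]. \tag{18}
$$
Replacing $X$ by $S^{-1/2}X$ reduces the claim to $S=I$. In that case the integrand equals
$$
\ln\det\Omega\Omega^*-\ln\det ZZ^*,\qquad \Omega=(ZZ^*)^{1/2}X+Z'.
$$
Given $Z$, the law of $\det\Omega\Omega^*$ depends only on the singular values of $(ZZ^*)^{1/2}X$. These are also the singular values of $(XX^*)^{1/2}Z$. So, in computing this law, we may replace $\Omega$ by $(XX^*)^{1/2}Z+Z'$, which is distributed as $(I+XX^*)^{1/2}Z$. It follows that $\ln\det\Omega\Omega^*$ has the law of
$$
\ln\det(I+XX^*)+\ln\det ZZ^*.
$$
This proves (18). It also gives joint integrability when $X$ is Gaussian.

Now suppose that $R$ is nonsingular. After rotating the input and absorbing a scalar into $R$, we may assume $\widetilde T=\operatorname{diag}(I_N,0)$. Split $\widetilde H=[\widetilde H_1\ \ \widetilde H_2]$ accordingly. Then $\mathcal I$ has the law of
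$$
\ln\det R+\ln\det\big[S+(A+G)(A+G)^*\big],
$$
where
$$
A=R^{-1/2}\widetilde H_1,\qquad S=R^{-1/2}(I+\widetilde H_2\widetilde H_2^*)R^{-1/2}.
$$
By (18), this is a constant plus the average over $\Delta$ of $L_{A+\Delta}$. Theorem III.1(a) and (1) give $\mathcal I^\circ\preceq\Lambda_{m,N}$.

For singular $R$, apply this to $R+\varepsilon I$ and let $\varepsilon\downarrow0$. The convergence holds in $L^1$, because $X\mapsto\ln\det(I+XX^*)$ is Lipschitz. The symmetric statement follows by taking conjugate transposes.

*Part (c).* Here
$$
\mathcal I-m\ln\rho=\ln\det(\rho^{-1}I+GG^*),
$$
with $G$ a standard Gaussian $m\times N$ matrix. For $\rho\ge1$, this lies between $\ln\det GG^*$ and $\ln\det(I+GG^*)$, both of which have all moments. Dominated convergence completes the proof. ∎

### E. Proof of Corollary IV.2

Write $\Lambda=\Lambda_{m,N}$ and $V=V_{m,N}$.

*Item 1.* We have
$$
V-\operatorname{Var}\mathcal I=2\int_{\mathbb R}\big[\mathbb E(\Lambda-c)_+-\mathbb E(\mathcal I^\circ-c)_+\big]dc,
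$$
and the integrand is continuous and nonnegative. If the integral vanished, the two variables would have the same law. This is impossible, because $\mathcal I\ge0$ while $\Lambda$ is unbounded below.

Next, $\psi'(1)=\pi^2/6$. For $k\ge2$, convexity of $u^{-2}$ and of $u^{-1}$ gives
$$
\psi'(k)=\sum_{j\ge k}j^{-2}\le\frac1{k-1/2}\le\ln\frac k{k-1}.
$$
Summing over $k$ proves the two bounds on $V$.

*Item 2.* Taking $\varphi(x)=e^{-\nu x}$ gives (9). The case $\nu=-1$, together with Jensen's inequality, gives the first two inequalities in (10). Since $\psi'$ is decreasing, Taylor's formula for $\ln\Gamma$ gives $\ln k-\psi(k)\le\psi'(k)/2$.

*Item 3.* We use the standard passage from convex order to tails (see, e.g., [26]). The density of $\ln\gamma_k$ is log-concave. Hence so are the density and the distribution function $F$ of $\Lambda$. With $\lambda=F'(t)/F(t)>0$, we have
$$
F(u)\le F(t)e^{\lambda(u-t)}\quad\text{for all }u.
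$$
Put $c=t+1/\lambda$. Then
$$
\mathbb P(\mathcal I^\circ\le t)\le\lambda\,\mathbb E(c-\mathcal I^\circ)_+\le\lambda\,\mathbb E(c-\Lambda)_+
=\lambda\int_{-\infty}^cF(u)\,du\le e\,F(t).
$$
The upper tail follows by changing signs.

*Item 4.* For $0\le\nu<a$, the Weierstrass product for $\Gamma$ shows that the right side of (9) equals
$$
\sum_{k=a}^N\sum_{j\ge k}\Big[-\frac\nu j-\ln\Big(1-\frac\nu j\Big)\Big]\le\frac{V\nu^2}{2(1-\nu/a)}.
$$
Here we used $-u-\ln(1-u)\le u^2/[2(1-u)]$ for $0\le u<1$. Chernoff's bound [27, Sec. 2.4] then gives, for $x>0$,
$$
\mathbb P\big(\mathcal I^\circ\le-\sqrt{2Vx}-x/a\big)\le e^{-x}.
$$
Taking $x=\ln(1/\epsilon)$ proves (11).

*Sharpness.* For the channels of Theorem IV.1(c), the variance tends to $V$. The Jensen gap tends to $\delta_{m,N}$ by dominated convergence, since $\det(\rho^{-1}I+GG^*)\le\det(I+GG^*)$ for $\rho\ge1$. ∎
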